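# Mean squared errors and efficiency of error-rate estimators for a distance-based classifier in high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected misclassification probability of the bias-corrected Euclidean distance classifier, for populations generated by independent components with bounded fourth moments. Watanabe, Hyodo, Yamada and Seo proved that the discriminant function is asymptotically normal, and that a plug-in estimator and leave-one-out cross-validation (CV) are consistent. We give a Berry–Esseen bound and, when the noise in the sample means carries a fixed share of the variance, an Edgeworth expansion without Cramér's condition. Under their conditions we find the asymptotic law and mean squared error (MSE) of the plug-in estimator. If also the sample sizes are comparable and the effective dimension is at least of their order, we find the MSE of CV. For normal populations in this regime, an untruncated plug-in estimator is locally asymptotically minimax with the exact constant, and CV misses that constant by an explicit positive amount.

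*Key words and phrases.* Edgeworth expansion, expected probability of misclassification, cross-validation, local asymptotic minimaxity.

## 1. Introduction

A $p$-dimensional observation $\mathbf x$ is to be assigned to one of two populations $G_1,G_2$. From $G_\ell$ we have a training sample $\mathbf x_{\ell1},\dots,\mathbf x_{\ell n_\ell}$ with mean $\bar{\mathbf x}_\ell$ and unbiased covariance matrix $\mathbf S_\ell$. The rule of Chan and Hall [6] and Aoshima and Yata [2] chooses $G_1$ when
$$W=\{2\mathbf x-(\bar{\mathbf x}_1+\bar{\mathbf x}_2)\}^\top(\bar{\mathbf x}_1-\bar{\mathbf x}_2)+n_1^{-1}\operatorname{tr}\mathbf S_1-n_2^{-1}\operatorname{tr}\mathbf S_2$$
is positive. Our target is $e=\Pr(W\le0\mid\mathbf x\sim G_1)$, where the probability is also over the training data. The other error probability is treated by exchanging the labels; ties do not affect the arguments.

Asymptotic normality of $W$ was proved in [2] and extended by Watanabe, Hyodo, Yamada and Seo [17, Theorem 2.1]; see also [1], and [3] for spiked covariances. It was deduced in [17] that a plug-in estimator and CV are consistent for $e$. The plug-in estimator had the smaller MSE in their simulations, but no rate or theoretical comparison was given.

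For normal populations with a common covariance and $p$ proportional to the sample sizes, Watanabe, Hyodo, Seo and Pavlenko [16] computed the variances of the main ingredients of the plug-in estimator and the limit law of the conditional error. Moments of error estimators for Gaussian linear discrimination are studied in [14] and [18], and high-dimensional CV in [11]. General first-order variance formulas for CV [4, 12] rest on stability of the loss or on dominance of the first Hoeffding component. We assume neither. To our knowledge, neither the MSE constants below nor an efficiency bound was known for this classifier.

We work in the independent-component model of [17] and prove the following.

1. A finite-sample error bound that implies [17, Theorem 2.1(ii)], and an Edgeworth expansion when the noise in the sample means carries a fixed share of the variance (Theorem 2.1).
2. The asymptotic law and MSE of the plug-in estimator, under the conditions used in [17] for consistency (Theorem 2.2).
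3. The MSE of CV, if also $n_1\asymp n_2$ and the effective dimension is at least of order $n_1$ (Theorem 2.3). For eigenvalues bounded above and below, the plug-in estimator is then asymptotically better when $p\gg n_1^{5/3}$, and the exponent is sharp (Corollary 2.2).
4. For normal populations in the regime of item 3, a matching lower bound for all estimators (Theorem 2.4).

Several tools are borrowed. That random weights remove lattice effects is an idea of Klartag and Sodin [9], and we implement it by Götze's symmetrization [7]. We use the invariance principle of [10]. Mixture priors and second-moment calculations are standard in lower bounds for quadratic functionals; see, for example, [5].

Section 2 states the results, Section 3 compares them with published simulations, and Section 4 concludes. The proofs are in the Appendix.

## 2. Estimators of misclassification probability

### 2.1. Statistical model

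Let $\mathbf x=\Sigma_1^{1/2}\mathbf z+\boldsymbol\mu_1$ and $\mathbf x_{\ell j}=\Sigma_\ell^{1/2}\mathbf z_{\ell j}+\boldsymbol\mu_\ell$, where $\mathbf z$ and the $\mathbf z_{\ell j}$ are i.i.d. and $n_\ell\ge4$. Throughout we assume:

**(C2)** The components $z_i$ are independent, with $\mathrm Ez_i=0$, $\mathrm Ez_i^2=1$ and $\mathrm Ez_i^4\le K$.

Write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Phi,\phi$ for the standard normal distribution function and density. Put $n=n_1$ and
$$\delta=\boldsymbol\mu_1-\boldsymbol\mu_2,\quad \mathbf d=\bar{\mathbf x}_1-\bar{\mathbf x}_2,\quad\Omega_\ell=\Sigma_\ell/n_\ell,\quad\Omega=\Omega_1+\Omega_2,\quad s^2=\delta^\top\Sigma_1\delta+\operatorname{tr}(\Sigma_1\Omega).$$
We assume $s>0$. The mean and variance of $W$ are
$$\mu=\|\delta\|^2,\qquad\sigma^2=4s^2+4\delta^\top\Omega_2\delta+2\sum_\ell\frac{\operatorname{tr}\Sigma_\ell^2}{n_\ell(n_\ell-1)}.$$
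Let $t=\mu/\sigma$, and let $b=e-\Phi(-t)$ be the error of the normal approximation. Define
$$\alpha=\Sigma_1^{1/2}\delta/s,\qquad B=\Sigma_1^{1/2}\Omega\Sigma_1^{1/2}/s^2,\qquad\eta=\alpha^\top B\alpha+\operatorname{tr}B^2,$$
$$\nu=(\delta^\top\Omega\delta+\operatorname{tr}\Omega^2)/s^2,\qquad\rho^2=n^{-1}+\nu+\eta.$$
Then $\|\alpha\|^2+\operatorname{tr}B=1$ and $\eta\le\|B\|$.

Limits are taken as $p\to\infty$. We keep the labels of [17] for its conditions; its condition (A3) is not needed.

- **(A0)** $n_1,n_2\to\infty$.
- **(A1)** $\operatorname{tr}\Sigma_\ell^4=o\{(\operatorname{tr}\Sigma_\ell^2)^2\}$ and $\operatorname{tr}(\Sigma_1\Sigma_2)\asymp\operatorname{tr}\Sigma_\ell^2$ for $\ell=1,2$.
- **(A2)** $\delta^\top\Sigma_2\delta=o(n_2\sigma^2)$.
- **(A4)** $\sum_i(\Sigma_1^{1/2}\delta)_i^4=o(\sigma^4)$.

Under (A0)–(A2), $\nu\to0$ and $\|B\|\to0$, and (A4) means $\sum_i\alpha_i^4\to0$. From Section 2.4 on we add:

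- **(A5)** $n_1\asymp n_2$, and $\operatorname{tr}\Sigma_\ell^2/\|\Sigma_\ell\|^2\ge cn$ for $\ell=1,2$ and some $c>0$.

For eigenvalues bounded above and below, the second part says that $p$ is at least of order $n$.

### 2.2. Normal approximation of misclassification

Let $F(x)=\Pr\{(W-\mu)/\sigma\le x\}$, so that $e=F(-t)$. Put $\kappa_3=\sum_i\mathrm E(z_i^3)\,\mathrm E\{(\Sigma_1^{1/2}\mathbf d)_i^3\}/s^3$.

**Theorem 2.1.** (i) *There is $C=C(K)$ such that*
$$\sup_x|F(x)-\Phi(x)|\le C\Big\{\sum_i\big(|\alpha_i|^3+B_{ii}^{3/2}\big)+\eta+\nu\Big\}.$$
*For normal populations the sum over $i$ may be omitted.*

(ii) *Suppose $\operatorname{tr}B\ge\beta>0$ and $\varepsilon:=\sum_i\alpha_i^4+\|B\|+\nu+n_1^{-1}+n_2^{-1}\le1/2$. There is $C=C(K,\beta)$ such that*
$$\sup_x\Big|F(x)-\Phi(x)-\frac{\kappa_3}{6}(1-x^2)\phi(x)\Big|\le C\varepsilon\log^3(1/\varepsilon).$$

*Proof.* See Appendix B.

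The sum in (i) is at most $(\sum_i\alpha_i^4)^{1/2}+\|B\|^{1/2}$, so (i) implies [17, Theorem 2.1(ii)]. Part (ii) allows lattice components.

### 2.3. Plug-in estimator and its mean squared error

Let $\hat\mu$, $\widehat{\operatorname{tr}\Sigma_\ell^2}$ and $\hat D_\ell$ be the U-statistics that are unbiased for $\mu$, $\operatorname{tr}\Sigma_\ell^2$ and $\delta^\top\Sigma_\ell\delta$. Closed forms are in [17, Section 2.3]. The estimator of [17] is $\hat e=\Phi(-\hat\mu/\hat\sigma)$. Here $\hat\sigma^2$ is obtained from $\sigma^2$ by substituting $\max(0,\hat D_\ell)$, $\widehat{\operatorname{tr}\Sigma_\ell^2}$ and $\operatorname{tr}(\mathbf S_1\mathbf S_2)$. We also use the untruncated version
$$\tilde e=\Phi\{-\hat\mu/(2\hat s)\},\qquad\hat s^2=\hat D_1+\widehat{\operatorname{tr}\Sigma_1^2}/n_1+\operatorname{tr}(\mathbf S_1\mathbf S_2)/n_2.$$
Either estimator is set to $1/2$ if its variance estimate is not positive.

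Let $\mathbf d_0\sim\mathcal N(\delta,\Omega)$ and $Z\sim\mathcal N(0,1)$ be independent. For $\lambda\in[0,\infty]$ define
$$M=\frac{\|\mathbf d_0\|^2-\mu-\operatorname{tr}\Omega}{2s},\qquad N=\frac{\mathbf d_0^\top\Sigma_1\mathbf d_0}{s^2}-1+\sqrt{\frac2n}\,Z,$$
$$Y_\lambda=-\phi(t)\Big\{M-\frac t2\max(N,-\lambda)\Big\}.$$
With $Q=I-t\Sigma_1/s$,
$$V:=\mathrm EY_\infty^2=\phi(t)^2\left[\frac{\delta^\top Q\Omega Q\delta+\frac12\operatorname{tr}\{(Q\Omega)^2\}}{s^2}+\frac{t^2}{2n}\right].\tag{2.1}$$
Let $\mathcal W_2$ denote the quadratic Wasserstein distance between laws.

**Theorem 2.2.** *Assume (A0)–(A2) and $t=O(1)$. Assume either (A4) or normal populations. With $\lambda=\|\alpha\|^2$,*
$$\mathcal W_2\big(\tilde e-\Phi(-t),Y_\infty\big)=o(\rho),\qquad\mathcal W_2\big(\hat e-\Phi(-t),Y_\lambda\big)=o(\rho).$$
*Consequently*
$$\mathrm E(\tilde e-e)^2=V+b^2+o(\rho^2+b^2),\qquad\mathrm E(\hat e-e)^2=\mathrm E(Y_\lambda-b)^2+o(\rho^2+b^2).$$
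*If also $\|B\|=o(\rho)$ and $\rho^2=O(V)$, then $\{\tilde e-\Phi(-t)\}/\sqrt V\rightsquigarrow\mathcal N(0,1)$.*

*Proof.* See Appendix C.

**Remark 2.1.** If $\lambda/\rho\to\infty$, then $Y_\lambda$ may be replaced by $Y_\infty$. If $\eta=o(\rho^2)$, then $N$ is within $o(\rho)$ in $L^2$ of $\sqrt{2/n}\,Z$, which is independent of $M$. In that case $\mathrm EY_\lambda^2\le V+o(\rho^2)$.

### 2.4. Leave-one-out cross-validation and its mean squared error

Let $W^{(-j)}$ be $W$ computed without $\mathbf x_{1j}$ and evaluated at $\mathbf x_{1j}$. Put $\hat e_{\rm cv}=n^{-1}\sum_jI(W^{(-j)}<0)$ and
$$G(t)=\Phi(t)\Phi(-t)-\phi(t)^2(1+t^2/2).$$
This is the residual variance of $I(Z<-t)$ after regression on $Z$ and $Z^2$, so $G(t)>0$.

**Theorem 2.3.** *Assume (A0), (A1), (A5) and $t=O(1)$. Assume either (A4) or normal populations. Then $V\asymp\rho^2\asymp n^{-1}$, all the conditions of Theorem 2.2 hold, and*
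$$\mathrm E(\hat e_{\rm cv}-e)^2=V+G(t)/n+o(n^{-1}).$$

*Proof.* See Appendix D.

Combining Theorems 2.1–2.3 gives the comparison.

**Corollary 2.1.** *Under the conditions of Theorem 2.3,*
$$\mathrm E(\hat e_{\rm cv}-e)^2-\mathrm E(\tilde e-e)^2=G(t)/n-b^2+o(n^{-1}+b^2).$$
*If $\sum_i\alpha_i^4=O(n^{-\gamma})$ for some $\gamma>1/2$, then $b$ may be replaced by $\kappa_3(1-t^2)\phi(t)/6$.*

**Corollary 2.2.** *Let $n_1\asymp n_2\to\infty$ and $t=O(1)$, and let all eigenvalues of $\Sigma_1,\Sigma_2$ lie in a fixed compact subset of $(0,\infty)$.*

(i) *If $p/n^{5/3}\to\infty$, the MSE of $\hat e_{\rm cv}$ exceeds those of $\hat e$ and $\tilde e$ by at least $G(t)/n+o(n^{-1})$.*

(ii) *Suppose $p/n\to\infty$ and $p/n^{5/3}\to0$. Let $\Sigma_1=\Sigma_2=I$, let $\delta$ be a multiple of the first coordinate vector, let $\mathrm Ez_1^3$ be fixed and nonzero, and let $t\to t_\infty\notin\{0,1\}$. Then the ratio of the MSE of $\hat e$, or of $\tilde e$, to that of $\hat e_{\rm cv}$ tends to infinity.*

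*Proof.* In both cases $s^2\asymp p/n$, $\|\alpha\|^2=O\{(n/p)^{1/2}\}$ and $\|B\|=O(1/p)$, so Theorem 2.3 applies. In (i), Theorem 2.1(i) gives $b=O\{(n/p)^{3/4}+p^{-1/2}+n^{-1}\}=o(n^{-1/2})$. Since $\eta=o(n^{-1})$, Remark 2.1 finishes this case.

In (ii), $\kappa_3=\alpha_1^3\mathrm Ez_1^3+O\{(np)^{-1/2}\}$, $|\alpha_1|^3\asymp(n/p)^{3/4}$ and $\varepsilon\asymp n/p$. Theorem 2.1(ii) gives $nb^2\asymp n^{5/2}p^{-3/2}\to\infty$. □

### 2.5. Efficiency

Fix a sequence of pairs of normal populations. For $0<r\le1$, let $\Theta(r)$ consist of the pairs $\mathcal N(\boldsymbol\mu_1^\circ,\Sigma_1^\circ)$, $\mathcal N(\boldsymbol\mu_2^\circ,\Sigma_2)$ with
$$\|\boldsymbol\mu_1^\circ-\boldsymbol\mu_2^\circ-\delta\|^2\le r\sigma,\qquad\|\Sigma_1^\circ-\Sigma_1\|_F\le r\sigma.$$
Write $e^\circ$ and $\mathrm E^\circ$ for the error probability and the expectation under such a pair.

**Theorem 2.4.** *Let $\Sigma_1,\Sigma_2$ be positive definite, and assume (A0), (A1), (A5) and $t=O(1)$. For every $r\in(0,1]$ and every sequence of estimators $\check e$,*
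$$\liminf n\Big\{\sup_{\Theta(r)}\mathrm E^\circ(\check e-e^\circ)^2-V\Big\}\ge0.$$
*Moreover, with $C$ independent of $r$,*
$$\limsup n\Big\{\sup_{\Theta(r)}\mathrm E^\circ(\tilde e-e^\circ)^2-V\Big\}\le C\sqrt r.$$

*Proof.* See Appendix E.

Thus $\tilde e$ is locally asymptotically minimax, while CV exceeds the bound by $G(t)/n$.

## 3. Numerical results

We ran no new simulations. Table 1 compares $G(t)/n_1$ with the difference between the MSEs of $\hat e_{\rm cv}$ and $\hat e$ reported in [17, Table 2] for normal data with $p=800$. The values of $\Phi(-t)$ are from [17, Table 1]. The comparison is an illustration only.

**Table 1.** Difference of MSEs $\times10^3$

| $(n_1,n_2)$ | (20,40) | (30,30) | (40,20) | (40,80) | (60,60) | (80,40) |
|---|---|---|---|---|---|---|
| Reported in [17] | 2.66 | 1.89 | 1.61 | 1.24 | 0.91 | 0.76 |
| $G(t)/n_1$ | 2.18 | 1.68 | 1.49 | 1.13 | 0.87 | 0.76 |

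## 4. Conclusion

Under the conditions of Theorem 2.3, the choice between the untruncated plug-in estimator and CV comes down to comparing $b^2$ with $G(t)/n$. For normal populations the bias is negligible and that plug-in estimator is efficient. We have not treated the weaker pseudo-independence model (C1) of [17], and Theorems 2.3 and 2.4 are proved only under (A5).

## Appendix

### A. Preliminary

Multiplying all observations by $s^{-1/2}$ changes neither the rule nor the estimators, so we take $s=1$. The letters $c,C$ denote positive constants. Let $\mathbf y_{\ell j}=\mathbf x_{\ell j}-\boldsymbol\mu_\ell$, and let $U_\ell$ be the average of $\mathbf y_{\ell j}^\top\mathbf y_{\ell k}$ over $j\ne k$. Then
$$T:=(W-\mu)/2=\mathbf a^\top\mathbf z+R,\qquad\mathbf a=\Sigma_1^{1/2}\mathbf d,\qquad R=(U_2-U_1)/2-\delta^\top\bar{\mathbf y}_2.$$
List the entries of the $\mathbf z_{\ell j}$ as $\zeta_k$. Then $\mathbf a=\alpha+\sum_k\mathbf q_k\zeta_k$ with $\sum_k\mathbf q_k\mathbf q_k^\top=B$. Direct calculation gives
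$$\mathrm ER=0,\quad\mathrm ER^2=\sigma^2/4-1\le C\nu,\quad\mathrm E\|\mathbf a\|^2=1,\quad\operatorname{var}\|\mathbf a\|^2\le C\eta,\tag{A.1}$$
and $\mathrm E|a_i|^m\le C(|\alpha_i|^m+B_{ii}^{m/2})$ for $m=3,4$. Write $\chi(\mathbf x)=\mathrm Ee^{i\mathbf x^\top\mathbf z}=\prod_j\chi_j(x_j)$.

Suppose (A0), (A1), (A5) and $t=O(1)$ hold, and put $s_0^2=\operatorname{tr}(\Sigma_1\Omega)$. Then $\|\Sigma_\ell\|=O(s_0)$, so $\sigma^2=O(s_0^2+s_0\mu)$. As $\mu=O(\sigma)$, we get $\sigma\asymp s_0\asymp1$. Therefore (A2) holds and
$$\|\delta\|+\|\Sigma_\ell\|=O(1),\quad\operatorname{tr}\Sigma_\ell^2\asymp\operatorname{tr}(\Sigma_1\Sigma_2)\asymp n,\quad\|B\|+\nu+\max_k\|\mathbf q_k\|=O(n^{-1}).\tag{A.2}$$
Also $V\asymp n^{-1}$. For the lower bound, use the trace term of (2.1) when $t$ is so small that $Q\ge I/2$, and the last term otherwise.

**Lemma A.1.** *Let $P$ be a polynomial in the $\zeta_k$ of degree at most 4, and at most 2 in each variable. Expand it in products of factors $\zeta_k$ and $\zeta_k^2-1$ with distinct indices, and let $P^{\rm m}$ collect the terms with no factor $\zeta_k^2-1$. Let the subscript 0 refer to normal $\zeta_k$. Then $\mathrm EP=\mathrm E_0P$, and*
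$$\operatorname{var}P+\|P^{\rm m}-\mathrm EP\|_{L^4}^2\le C\operatorname{var}_0P,\qquad\mathrm E(P-P^{\rm m})^2\le C\sum_k\mathrm E_0(\partial_k^2P)^2.$$

*Proof.* Products involving different sets of variables are uncorrelated, and at most 16 products involve the same set. So the variance of any sum of products is at most $C$ times the sum of the squared coefficients. Under normality the products are orthogonal, with second moments at least 1. This gives the $L^2$ bounds, the last one after differentiating the expansion. The $L^4$ bound is the hypercontractive inequality $\|P\|_{L^4}\le C\|P\|_{L^2}$ for multilinear polynomials of bounded degree in independent standardized variables with bounded fourth moments [10, Section 3]. □

**Lemma A.2.** *Let $B_\ell=\Sigma_1^{1/2}\Omega_\ell\Sigma_1^{1/2}$ have trace at least $\beta/2$. Let $X$ be the sum of $\pm u\mathbf z^\top\Sigma_1^{1/2}\bar{\mathbf y}_\ell$, a function of $\mathbf z$, and a function of the $\ell$-th sample. Then, with constants depending on $K$ and $\beta$,*
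$$|\mathrm Ee^{iX}|^4\le C\big[e^{-cu^2}+e^{-c/\|B\|}+u^2\exp\{-cn_\ell/(u^2\|B\|)\}\big].$$

*Proof.* Let a tilde denote the difference of two independent copies, and put $H=u\Sigma_1^{1/2}\Sigma_\ell^{1/2}/n_\ell$. Two applications of the Cauchy–Schwarz inequality give
$$|\mathrm Ee^{iX}|^4\le\mathrm E\exp\Big(i\tilde{\mathbf z}^\top H\sum_j\tilde{\mathbf z}_{\ell j}\Big).$$
Let $w_i=\tilde z_iI(|\tilde z_i|\le L)$, with $L=L(K)$ so large that $\mathrm Ew_i^2\ge1$. Since $0\le\mathrm E\cos(x\tilde z_i)\le\mathrm E\cos(xw_i)$, replacing $\tilde{\mathbf z}$ by $\mathbf w$ does not decrease the right side. It then equals $\mathrm E\prod_i|\chi_i(\theta_i)|^{2n_\ell}$, where $\theta=H^\top\mathbf w$.

If $\max_i|\theta_i|\le c$, this product is at most $\exp(-n_\ell\|\theta\|^2/2)=\exp(-u^2\mathbf w^\top B_\ell\mathbf w/2)$. The numbers $v_i=(H^\top H)_{ii}$ satisfy $v_i\le u^2\|B\|/n_\ell$ and $\sum_iv_i\le u^2$. By Hoeffding's inequality,
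$$\Pr(\max_i|\theta_i|>c)\le2\sum_ie^{-c'/v_i}\le Cu^2\exp\{-c''n_\ell/(u^2\|B\|)\}.$$
Finally, the Hanson–Wright inequality [13] bounds the probability that $\mathbf w^\top B_\ell\mathbf w$ deviates from its mean by $x$ by $2\exp\{-c\min(x^2/\|B_\ell\|_F^2,x/\|B_\ell\|)\}$. As $\|B_\ell\|_F^2\le\|B\|$, we get $\Pr(\mathbf w^\top B_\ell\mathbf w<\beta/4)\le2e^{-c/\|B\|}$. □

**Lemma A.3.** *If $\|\nabla^2H\|\le L$ everywhere, then*
$$\operatorname{var}H(\mathbf a)\le C\|B\|\,\mathrm E\|\nabla H(\mathbf a)\|^2+CL^2\sum_k\|\mathbf q_k\|^4.$$

*Proof.* Put $\mathbf a^{k}=\mathbf a-\mathbf q_k\zeta_k$. By the Efron–Stein inequality the variance is at most $\sum_k\mathrm E|H(\mathbf a)-H(\mathbf a^k)|^2$. By Taylor's formula and independence, the $k$-th term is at most $2\mathrm E|\mathbf q_k^\top\nabla H(\mathbf a^k)|^2+CL^2\|\mathbf q_k\|^4$. Moving the gradient from $\mathbf a^k$ to $\mathbf a$ changes only the constants. Now sum over $k$. □

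**Lemma A.4.** *For $m=3,4$, let $\mathcal K_m$ be the symmetric unbiased estimator of the $m$-th cumulant tensor. For an $\mathcal N(0,I)$ sample of size $n$ and any array $A$, we have $\mathrm E\langle A,\mathcal K_m\rangle^2\le C\|A\|_F^2/n$.*

*Proof.* Subtracting $\|\mathbf u\|^2/2$ from the cumulant generating function does not alter cumulants of order $m\ge3$. So the moment–cumulant formula remains valid with expected Hermite tensors in place of moments. Thus $\langle A,\mathcal K_m\rangle$ is a fixed linear combination of U-statistics whose kernels contract $A$ with products of Hermite tensors of distinct observations. Under normality each kernel is centred, with variance at most $m!\|A\|_F^2$. The variance of each U-statistic is at most $m/n$ times that of its kernel. □

**Lemma A.5.** *Let $Z_0$ be an $(n-1)\times p$ standard normal matrix, $\mathbf g\sim\mathcal N(0,I_{n-1})$ and $\mathbf U\sim\mathcal N(\bar{\mathbf U},\Gamma)$, all independent. Suppose $0\le\tau=O(n^{-1/2})$, $\|\Gamma\|_F\to0$, $\sqrt n\|\Gamma\|\to0$ and $\|\bar{\mathbf U}-\mathbf u\|\to0$, where $\|\mathbf u\|=1$. Then the total variation distance between the laws of $Z_0+\sqrt\tau\,\mathbf g\mathbf U^\top$ and $Z_0+\sqrt\tau\,\mathbf g\mathbf u^\top$ tends to zero.*

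*Proof.* Condition on $\|\mathbf g\|^2\le2n$, which changes each law by $o(1)$. Take the two densities with respect to the law of $Z_0$. Each of their $L^2$ inner products has the form $\mathrm E\exp(\xi\mathbf U_1^\top\mathbf U_2)$. Here $\xi=\tau\mathbf g_1^\top\mathbf g_2$, all variables are independent, and each $\mathbf U_j$ is either a copy of $\mathbf U$ or the constant $\mathbf u$.

Since $|\xi|\,\|\Gamma\|\le2\tau n\|\Gamma\|\to0$, Gaussian integration gives
$$\log\mathrm E\{\exp(\xi\mathbf U_1^\top\mathbf U_2)\mid\xi\}=\xi\{1+o(1)\}+O\{\xi^2(\|\Gamma\|+\|\Gamma\|_F^2)\}.$$
Also $\mathrm Ee^{c\xi^2}=O(1)$ for some $c>0$, because $\tau^2\|\mathbf g_1\|^2=O(1)$. Hence all the inner products equal $\mathrm Ee^\xi+o(1)$, and the $L^2$ distance between the densities tends to zero. □

### B. Proof of Theorem 2.1

By (A.1), changing the normalization from $\sigma$ to $2$ costs $O(\nu)$, so we may work with $T$. Put $N_0=\|\mathbf a\|^2-1$.

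(i) Condition on the training data. If $N_0\ge-1/2$, the Berry–Esseen theorem shows that the conditional probability of $T\le x$ is within $C\sum_i|a_i|^3$ of $\Phi\{(x-R)/\sqrt{1+N_0}\}$. For normal populations there is no error. The derivatives of this function of $(R,N_0)$ up to order two are bounded on $N_0\ge-1/2$, uniformly in $x$. So the conditional probability is
$$\Phi(x)+c_1(x)R+c_2(x)N_0+O\Big(R^2+N_0^2+\sum_i|a_i|^3\Big),$$
with $c_1,c_2$ bounded and nonrandom. This expansion holds trivially when $N_0<-1/2$. Take expectations.

(ii) Put $\Lambda(\mathbf x)=\sum_i\mathrm E(z_i^3)x_i^3$ and $m_4(\mathbf x)=\sum_ix_i^4$. Then $|\Lambda(\mathbf x)|\le C\|\mathbf x\|m_4(\mathbf x)^{1/2}$, and
$$\big|\chi(\mathbf x)-e^{-\|\mathbf x\|^2/2}\{1-i\Lambda(\mathbf x)/6\}\big|\le Cm_4(\mathbf x).$$
For $m_4\le c$ this follows by expanding $\log\chi$. For $m_4>c$ the left side is at most $C(1+m_4^{1/2})$.

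Now $\mathrm Ee^{iuT}=\mathrm E\{e^{iuR}\chi(u\mathbf a)\}$ and $\mathrm Em_4(\mathbf a)\le C\varepsilon$. Let $D=e^{iuR-u^2\|\mathbf a\|^2/2}-e^{-u^2/2}$. Taylor's formula and (A.1) give $|\mathrm ED|\le C\varepsilon(u^2+u^4)$. Also $|D|\le\min(2,|uR|+u^2|N_0|)$ and $\|\mathbf a\|\le1+|N_0|$, so
$$\mathrm E|\Lambda(\mathbf a)D|\le C\,\mathrm E\big[m_4(\mathbf a)^{1/2}\{|uR|+(2+u^2)|N_0|\}\big]\le C\varepsilon(1+u^2).$$
Therefore
$$\mathrm Ee^{iuT}=e^{-u^2/2}(1-i\kappa_3u^3/6)+O\{\varepsilon(u^2+|u|^5)\}.\tag{A.3}$$
Choose $\ell$ with $\operatorname{tr}B_\ell\ge\beta/2$, and condition on the other sample. Lemma A.2 gives $|\mathrm Ee^{iuT}|\le Ce^{-cu^2}+C\varepsilon^2$ for $|u|\le U:=\{\varepsilon\log(1/\varepsilon)\}^{-1}$. Apply Esseen's smoothing inequality with cut-off $U$. Use (A.3) for $|u|\le C\log^{1/2}(1/\varepsilon)$, and the last bound elsewhere. □

### C. Proof of Theorem 2.2

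Put $\hat M=(\hat\mu-\mu)/2$ and $\hat N=\hat s^2-1$.

*Step 1: normal populations.* Hoeffding's variance formula gives
$$\operatorname{var}\widehat{\operatorname{tr}\Sigma_\ell^2}\le C\Big\{\frac{\operatorname{tr}\Sigma_\ell^4}{n_\ell}+\frac{(\operatorname{tr}\Sigma_\ell^2)^2}{n_\ell^2}\Big\},$$
$$\operatorname{var}\operatorname{tr}(\mathbf S_1\mathbf S_2)\le C\Big[\Big(\frac1{n_1}+\frac1{n_2}\Big)\operatorname{tr}\{(\Sigma_1\Sigma_2)^2\}+\frac{\{\operatorname{tr}(\Sigma_1\Sigma_2)\}^2}{n_1n_2}\Big].$$
So the two trace terms of $\hat s^2$ have variance $o(\rho^2)$.

Let $\kappa_{hjj}$ and $\kappa_{hhjj}$ denote cumulants of $G_1$. Let $\mathbf k_3$ and $k_4$ be the symmetric unbiased estimators of $\boldsymbol\gamma_3=(\sum_j\kappa_{hjj})_h$ and $\gamma_4=\sum_{h,j}\kappa_{hhjj}$. For arbitrary populations with four moments,
$$\mathrm E\,\mathbf d^\top\mathbf S_1\mathbf d=s^2+2\delta^\top\boldsymbol\gamma_3/n+\gamma_4/n^2,\qquad\mathrm E\,\mathbf d^\top\mathbf k_3=\delta^\top\boldsymbol\gamma_3+\gamma_4/n.$$
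An estimator that is symmetric in each sample and unbiased for all such populations is unique [8]. Hence
$$\hat s^2=\mathbf d^\top\mathbf S_1\mathbf d-2\mathbf d^\top\mathbf k_3/n+k_4/n^2.$$
Under normality $\mathbf d$ is independent of $(\mathbf S_1,\mathbf k_3,k_4)$. Apply Lemma A.4 to the arrays $\mathbf a\otimes\Sigma_1$ and $\Sigma_1\otimes\Sigma_1$. As $\operatorname{tr}\Sigma_1^2\le ns^2$, this gives $\|\hat s^2-\mathbf d^\top\mathbf S_1\mathbf d\|_{L^2}\le Cs^2/n$. The same bound with the populations exchanged yields $\|\hat D_2\|_{L^2}\le C\{\delta^\top\Sigma_2\delta+\operatorname{tr}(\Sigma_2\Omega)\}\le Cn_2\nu$.

Next, $\mathbf d^\top\mathbf S_1\mathbf d=(\mathbf d^\top\Sigma_1\mathbf d)X$, where $(n-1)X$ is chi-squared with $n-1$ degrees of freedom and independent of $\mathbf d$. Couple $X-1$ with $\sqrt{2/n}\,Z$, with error $o(n^{-1/2})$ in $L^2$. Finally, $\hat\mu=\|\mathbf d\|^2-\sum_\ell\operatorname{tr}\mathbf S_\ell/n_\ell$ and $\operatorname{var}(\operatorname{tr}\mathbf S_\ell/n_\ell)\le C\nu/n_\ell$. Thus
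$$\mathcal W_2\{(\hat M,\hat N),(M,N)\}=o(\rho).\tag{A.4}$$

*Step 2: general populations.* Lemma A.1 applies to all these estimators, so the bounds on the trace terms and on $\hat D_2$ persist. The statistic $\hat M$ is multilinear. The statistic $\hat D_1$ is the average, over distinct indices within each sample, of
$$\tfrac12(\mathbf x_{1j_1}-\mathbf x_{2k_1})^\top(\mathbf x_{1j_3}-\mathbf x_{1j_4})(\mathbf x_{1j_3}-\mathbf x_{1j_4})^\top(\mathbf x_{1j_2}-\mathbf x_{2k_2}).$$
It is linear in each observation of the second sample. Its second derivative in the $i$-th entry of $\mathbf z_{1j}$ is $2/n$ times the statistic $\hat\mu$ computed from the scalar data $(\Sigma_1^{1/2}\mathbf x_{\ell k})_i$, with $\mathbf x_{1j}$ omitted. That statistic has second moment at most $C(\alpha_i^4+B_{ii}^2)$. By Lemma A.1 and (A4),
$$\mathrm E(\hat N-\hat N^{\rm m})^2\le Cn^{-1}\sum_i(\alpha_i^4+B_{ii}^2)+o(\rho^2)=o(\rho^2).$$

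Any fixed linear combination of $\hat M/\rho$ and $\hat N^{\rm m}/\rho$ is multilinear of degree at most 4, with bounded fourth moment. The influence of $\zeta_k$ is the sum of the squared coefficients of the monomials containing it. The influences sum to at most four times the variance. By symmetry among the observations, each is $O(n_1^{-1}+n_2^{-1})$.

We now use [10, Theorem 2.1]. For a multilinear polynomial of bounded degree and unit variance, in independent standardized variables with bounded third absolute moments, it states that passing to normal variables changes the distribution function by an amount tending uniformly to zero with the largest influence. Combinations whose variance tends to zero need no argument. The Cramér–Wold device along subsequences, with the fourth-moment bound, therefore extends (A.4) to general populations. In all cases $(\hat M^2+\hat N^2)/\rho^2$ is uniformly integrable.

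*Step 3: linearization.* The preceding bounds give $\hat\sigma^2/4=1+\max(\hat N,-\lambda)+o(\rho)$ in $L^2$. Let $f(m,v)=\Phi\{-(\mu/2+m)/\sqrt{1+v}\}$ for $v>-1$, and $f=1/2$ otherwise. Since $\mu$ is bounded,
$$|f(m,v)-\Phi(-\mu/2)+\phi(\mu/2)(m-\mu v/4)|\le C\min(m^2+v^2,|m|+|v|).$$
By uniform integrability, this remainder is $o(\rho)$ in $L^2$ for both estimators. Also $\mu/2=t+O(\nu)$, and the maximum is a Lipschitz function. So (A.4) gives the Wasserstein bounds, and the MSE formulas follow.

Finally, $Y_\infty$ is a polynomial of degree two in normal variables. Its quadratic part has spectral norm $O(\|\Omega\|+\|B\|)$, and $\|\Omega\|=o(\sqrt\nu)$ by (A1). Under the additional conditions this norm is $o(\sqrt V)$, which gives asymptotic normality. □

### D. Proof of Theorem 2.3

The first assertions were shown with (A.2). Put $T_j=(W^{(-j)}-\mu)/2$ and $\Delta(u,v)=\operatorname{cov}(e^{iuT_1},e^{ivT_2})$. Covariances are taken without complex conjugation.

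*Step 1: leaving out two observations.* Write $\mathbf z_j=\mathbf z_{1j}$. Let $\bar{\mathbf y}_*$ and $U_*$ be the versions of $\bar{\mathbf y}_1$ and $U_1$ based on $j\ge3$. In this section we redefine
$$\mathbf a=\Sigma_1^{1/2}\Big(\delta+\frac{n-2}{n-1}\bar{\mathbf y}_*-\bar{\mathbf y}_2\Big),\qquad R=\frac12\Big(U_2-\frac{n-3}{n-1}U_*\Big)-\delta^\top\bar{\mathbf y}_2.$$
Put $A=\Sigma_1/(n-1)$, $\mathbf h=\Sigma_1^{1/2}\bar{\mathbf y}_*/(n-1)$ and $N_0=\|\mathbf a\|^2-\mathrm E\|\mathbf a\|^2$. Then
$$T_1=\mathbf a^\top\mathbf z_1+R+\mathbf z_1^\top A\mathbf z_2-\mathbf h^\top\mathbf z_2,$$
and $T_2$ is obtained by exchanging $\mathbf z_1$ and $\mathbf z_2$.

By (A.2) and Lemma A.1, the $L^4$ norms of $R$ and $\mathbf z_1^\top A\mathbf z_2$, and the $L^2$ norm of $N_0$, are $O(n^{-1/2})$. The $L^4$ norms of $\|\mathbf a\|$ and $\|\mathbf h\|$ are $O(1)$ and $O(n^{-1})$. Also $\|A\|=O(n^{-1})$ and $\tau:=\operatorname{tr}A^2=\mathrm E\,\mathbf h^\top\mathbf a=O(n^{-1})$.

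*Step 2: conditional characteristic functions.* For $u\ne0$ define
$$g_u=e^{-u^2/2},\qquad\psi_u=\chi(u\mathbf a),\qquad\mathbf m_u=(iu)^{-1}\mathrm E(\mathbf ze^{iu\mathbf a^\top\mathbf z}\mid\mathbf a),$$
$$\omega_u=\|\psi_u-g_u\|_{L^4}+\big\|\,\|\mathbf m_u-g_u\mathbf a\|\,\big\|_{L^2}.$$
We claim that
$$\int_{|u|\le\log n}(1+|u|)\,\omega_u\,du\to0.\tag{A.5}$$
The $j$-th entry of $\mathbf m_u$ is $-u^{-1}\chi_j'(ua_j)\prod_{k\ne j}\chi_k(ua_k)$, where $|\chi_j'(x)|\le|x|$ and $\chi_j'(x)=-x+O(x^2)$. Under (A4), $\max_j|a_j|\to0$ and $\|\mathbf a\|\to1$ in probability. Hence $\omega_u\to0$ for each $u$. For normal populations this is immediate.

For domination, let $\mathcal I=\{j:|\alpha_j|\le n^{-1/8}\}$. At most $n^{1/4}$ indices lie outside $\mathcal I$, and $B_{jj}=O(n^{-1})$. So $\sum_{\mathcal I}a_j^2$ has mean bounded away from zero and variance $O(n^{-1})$, while $\mathrm E\sum_{\mathcal I}a_j^4=O(n^{-1/4})$. With probability $1-O(n^{-1/8})$, therefore, $\sum_{\mathcal I}a_j^2\ge c$ and $\max_{\mathcal I}|a_j|\le n^{-1/32}$.

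On this event, all the products over $k\ne j$ are at most $e^{-c'u^2}$ in modulus for $|u|\le\log n$. Thus $\omega_u\le Ce^{-c'u^2}+Cn^{-1/32}$, and (A.5) follows by dominated convergence.

*Step 3: low frequencies.* Let $|u|,|v|\le\log n$. Expand $e^{i(uT_1+vT_2)}$ to second order in $\mathbf z_1^\top A\mathbf z_2$ and to first order in the $\mathbf h^\top\mathbf z_j$. The expected remainder is $O(n^{-4/3})$.

By Bessel's inequality, $\mathrm E(\mathbf z\mathbf z^\top e^{iu\mathbf a^\top\mathbf z}\mid\mathbf a)-\psi_uI$ has bounded Frobenius norm. So in the second-order term we may replace $(\mathbf z_1^\top A\mathbf z_2)^2$ by $\tau$, with error $O(\|A^2\|_F)=O(n^{-3/2})$. With $X_u=e^{iuR}\psi_u$, we obtain
$$\begin{aligned}\mathrm Ee^{i(uT_1+vT_2)}={}&\{1-(u+v)^2\tau/2\}\mathrm EX_uX_v-iuv(u+v)\mathrm E\,\mathbf m_u^\top A\mathbf m_v\\&+uv\,\mathrm E(\psi_u\mathbf h^\top\mathbf m_v+\psi_v\mathbf h^\top\mathbf m_u)+O(n^{-4/3}).\end{aligned}\tag{A.6}$$
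In the last two terms we have replaced $e^{i(u+v)R}$ by 1, within the same error. Setting $v=0$ gives the marginal characteristic function.

Apply Lemma A.3 to $H(\mathbf a)=\chi(u\mathbf a)+u^2g_u\|\mathbf a\|^2/2$. Its gradient is $-u^2(\mathbf m_u-g_u\mathbf a)$, its Hessian has norm at most $2u^2$, and $\sum_k\|\mathbf q_k\|^4=O(n^{-2})$. Since $X_u=\psi_u+iuR\psi_u+O(u^2R^2)$,
$$\|X_u-\mathrm EX_u-g_u(iuR-u^2N_0/2)\|_{L^2}\le Cn^{-1/2}|u|(1+|u|)\omega_u+Cu^2/n.$$
Subtract the product of the marginals from (A.6), and replace $\psi_u,\mathbf m_u$ by $g_u,g_u\mathbf a$. This gives
$$\Delta(u,v)=(iu)(iv)g_ug_v\{C_1+(iu+iv)C_2+(iu)(iv)C_3\}+r(u,v),\tag{A.7}$$
where
$$C_1=\mathrm ER^2-\tau,\qquad C_2=\tfrac12\mathrm ERN_0+\mathrm E\,\mathbf a^\top A\mathbf a,\qquad C_3=\tfrac14\mathrm EN_0^2,$$
$$|r(u,v)|\le Cn^{-1}|uv|(1+|u|)(1+|v|)(\omega_u\omega_v+\omega_ug_v+g_u\omega_v)+Cn^{-4/3}.$$

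The non-multilinear part of $N_0$ has variance $O(n^{-2})$. So, up to $o(n^{-1})$, these moments take their normal-theory values:
$$\mathrm ER^2=\delta^\top\Omega_2\delta+\tfrac12\operatorname{tr}(\Omega_1^2+\Omega_2^2),\qquad\tau=\operatorname{tr}\Omega_1^2,\qquad\mathrm EN_0^2=\mathrm EN^2-2/n,$$
$$\mathrm ERN_0=2\delta^\top\Sigma_1\Omega_2\delta+\operatorname{tr}\{\Sigma_1(\Omega_2^2-\Omega_1^2)\},\qquad\mathrm E\,\mathbf a^\top A\mathbf a=\delta^\top\Sigma_1\Omega_1\delta+\operatorname{tr}(\Sigma_1\Omega_1\Omega).$$
On the other hand,
$$\mathrm EM^2=\delta^\top\Omega\delta+\tfrac12\operatorname{tr}\Omega^2,\quad\mathrm EMN=2\delta^\top\Sigma_1\Omega\delta+\operatorname{tr}(\Sigma_1\Omega^2),\quad n^{-1}=\delta^\top\Omega_1\delta+\operatorname{tr}(\Omega_1\Omega).$$
Hence $C_1=\mathrm EM^2-n^{-1}+o(n^{-1})$ and $2C_2=\mathrm EMN+o(n^{-1})$. It follows that
$$\phi(t)^2(C_1-2tC_2+t^2C_3)=V-\phi(t)^2(1+t^2/2)/n+o(n^{-1}).\tag{A.8}$$

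*Step 4: other frequencies.* Suppose $\log n\le|u|\le n^{3/4}$. Condition on $\mathbf z_2,\dots,\mathbf z_n$, and apply Lemma A.2 to $\mathbf z_1$ and the second sample. It shows that $\mathrm Ee^{i(uT_1+vT_2)}=O(n^{-3})$ for every $v$. Hence $\Delta(u,v)=O(n^{-3})$, and likewise with $u$ and $v$ exchanged. At all frequencies we also have $|\Delta(u,v)|\le|uv|\operatorname{var}T_1\le C|uv|$.

*Step 5: inversion.* Fix a symmetric random variable $\xi$ with all moments finite, whose characteristic function $k$ is supported in $[-1,1]$. Put $f_x(y)=\Pr(y+n^{-3/4}\xi\le x)$. Fourier inversion gives
$$\operatorname{cov}\{f_x(T_1),f_{x'}(T_2)\}=\frac1{4\pi^2}\iint k\Big(\frac u{n^{3/4}}\Big)k\Big(\frac v{n^{3/4}}\Big)e^{-iux-ivx'}\frac{\Delta(u,v)}{(iu)(iv)}\,du\,dv.$$
The strips $\min(|u|,|v|)\le n^{-2}$ contribute $O(n^{-5/4})$. On the rest of the support, $\iint|uv|^{-1}\,du\,dv=O(\log^2n)$. By (A.5), (A.7) and Step 4, the covariance equals (A.8) whenever $x,x'=-t+o(1)$.

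For such $x,x'$, Theorem 2.1(i) gives $\operatorname{cov}\{f_x(T_1),f_{x'}(T_1)\}=\Phi(t)\Phi(-t)+o(1)$. So $\bar f_x=n^{-1}\sum_jf_x(T_j)$ satisfies
$$\operatorname{cov}(\bar f_x,\bar f_{x'})=V+G(t)/n+o(n^{-1}).\tag{A.9}$$

Let $x_\pm=-\mu/2\pm n^{-2/3}$. Both $I(y<-\mu/2)$ and $I(y\le-\mu/2)$ lie between $f_{x_-}(y)-C/n$ and $f_{x_+}(y)+C/n$. By Lemma A.2, $\int_{|u|\le n^{3/4}}|\mathrm Ee^{iuT}|\,du=O(1)$. Thus $x\mapsto\mathrm Ef_x(T)$ is uniformly Lipschitz, and $\mathrm Ef_{x_\pm}(T)=e+O(n^{-2/3})$.

It remains to compare $T$ with $T_1$. Let $T'$ be $T$ computed without $\mathbf x_{11}$; it has the law of $T_1$. Since $T$ is a U-statistic in the first sample, $\mathrm E(T'\mid T)=T$. Hence $\mathrm E(T'-T)^2=\operatorname{var}T'-\operatorname{var}T=O(n^{-1})$, and the two characteristic functions differ by at most $Cu^2/n$. Together with Lemma A.2 for $|u|\ge\log n$, this gives $\mathrm E\bar f_{x_\pm}=e+O(n^{-2/3})$.

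By (A.9), $\|\bar f_{x_+}-\bar f_{x_-}\|_{L^2}=o(n^{-1/2})$. Therefore $\|\hat e_{\rm cv}-\bar f_{x_+}\|_{L^2}=o(n^{-1/2})$, and (A.9) proves the theorem. □

### E. Proof of Theorem 2.4

Every sequence in $\Theta(r)$ satisfies (A0), (A1), (A5) and $t^\circ=O(1)$. By (A.2) and (2.1), $V^\circ=V+O(\sqrt r/n)+o(n^{-1})$. By Theorem 2.1(i), $b^\circ=O(n^{-1})$. Theorem 2.2 now gives the upper bound.

For the lower bound, put $J=nV/\phi(t)^2\asymp1$ and $k=n^{3/4}$. For fixed $\theta\ge0$ and large $n$, define
$$P=kI-\theta\sqrt nQ,\quad\mathbf w\sim\mathcal N(0,P^{-1}),\quad\mathbf q=P\mathbf w-\theta\sqrt nQ\delta,\quad\mathbf v=\delta+\mathbf w,\quad\tau=\theta t/\sqrt n.$$
We use the prior
$$\boldsymbol\mu_1^\circ=\boldsymbol\mu_1+\Omega_1\mathbf q,\qquad\boldsymbol\mu_2^\circ=\boldsymbol\mu_2-\Omega_2\mathbf q,\qquad\Sigma_1^\circ=\Sigma_1+\tau\Sigma_1\mathbf v\mathbf v^\top\Sigma_1.$$
Recall that $\|Q\|=O(1)$, $\|\Omega\|=O(n^{-1})$ and $\|\Omega\|_F=O(n^{-1/2})$.

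*Step 1: the target.* We have $\delta^\circ=\delta+\Omega\mathbf q$. Both $\|\Omega\mathbf q\|^2$ and $\|\Sigma_1^\circ-\Sigma_1\|_F$ are $O_p(n^{-1/4})$. So the prior probability of $\Theta(r)$ tends to one.

For $H\in\{I,\Sigma_1\}$, the variance of $\delta^{\circ\top}H\delta^\circ$ is $O(k/n^2+k^2/n^3)=o(n^{-1})$. Therefore
$$\delta^{\circ\top}H\delta^\circ=\delta^\top H\delta+k\operatorname{tr}(H\Omega^2)-\theta\sqrt n\{2\delta^\top H\Omega Q\delta+\operatorname{tr}(H\Omega Q\Omega)\}+o_p(n^{-1/2}).$$
Similarly, $\delta^{\circ\top}\Sigma_1\mathbf v=\delta^\top\Sigma_1\delta+\operatorname{tr}(\Sigma_1\Omega)+o_p(1)=1+o_p(1)$. So the rank-one term adds $\tau+o_p(n^{-1/2})$ to $\delta^{\circ\top}\Sigma_1^\circ\delta^\circ$. It changes the trace part of $s^2$ by only $O_p(n^{-5/4})$.

The terms $k\operatorname{tr}(H\Omega^2)$ are $o(1)$ and do not depend on $\theta$. Expanding $e^\circ=\Phi\{-\mu^\circ/(2s^\circ)\}+O(n^{-1})$, we find a number $e_*$, free of $\theta$, such that
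$$\sqrt n(e^\circ-e_*)=\phi(t)J\theta+o_p(1).\tag{A.10}$$

*Step 2: the data.* The residuals of the second sample are ancillary. Stack $\Omega_1^{-1/2}(\bar{\mathbf x}_1-\boldsymbol\mu_1)$ and $-\Omega_2^{-1/2}(\bar{\mathbf x}_2-\boldsymbol\mu_2)$ into a vector $\mathbf X$. Let the rows of $\mathbf Z$ be the $n-1$ Helmert residuals of the first sample, multiplied by $\Sigma_1^{-1/2}$.

Let $L$ be the $2p\times p$ matrix with blocks $\Omega_1^{1/2},\Omega_2^{1/2}$, and let $L_1$ have blocks $\Omega_1^{1/2},0$. Then $L^\top L=\Omega$ and $L^\top\mathbf X=\mathbf d-\delta$. Under the mixture,
$$\mathbf X=L\mathbf q+\gamma L_1\mathbf v+\mathbf X_0,\qquad\mathbf Z=Z_0+\sqrt\tau\,\mathbf g\mathbf U^\top,\qquad\mathbf U=\Sigma_1^{1/2}\mathbf v.$$
Here $\mathbf X_0,Z_0,\mathbf g$ are standard normal, $\gamma\sim\mathcal N(0,\tau n)$, and these variables and $\mathbf w$ are independent.

Put $H=LP+\gamma L_1$ and $\mathbf m=-\theta\sqrt nLQ\delta+\gamma L_1\delta$. Given $\gamma$, we have $\mathbf X\sim\mathcal N(\mathbf m,I+HP^{-1}H^\top)$. Since $\gamma=O_p(n^{1/4})$, setting $\gamma=0$ changes the mean by $O_p(n^{-1/4})$ in norm, and the covariance by $O_p(n^{-1/4})$ in Frobenius norm. Both covariances dominate $I$. Hence the law of $\mathbf X$ is within $o(1)$ in total variation of
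$$\mathcal N_\theta=\mathcal N(-\theta\sqrt nLQ\delta,\ I+LPL^\top).$$

Given $(\gamma,\mathbf X)$, the vector $\mathbf U$ is normal. Its covariance satisfies $\Gamma\le2\Sigma_1/k$, so $\|\Gamma\|_F\to0$ and $\sqrt n\|\Gamma\|\to0$. Its mean is
$$\bar{\mathbf U}=\Sigma_1^{1/2}\big\{\delta+(L+\gamma L_1P^{-1})^\top(I+HP^{-1}H^\top)^{-1}(\mathbf X-\mathbf m)\big\}.$$
We have $\|HP^{-1}H^\top\|=o_p(1)$, $\|\Sigma_1^{1/2}L^\top\|_F\le1$, $\|\gamma\Sigma_1^{1/2}P^{-1}L_1^\top\|_F=o_p(1)$ and $\|\Sigma_1^{1/2}L^\top\mathbf m\|=o_p(1)$. Thus $\|\bar{\mathbf U}-\Sigma_1^{1/2}\mathbf d\|=o_p(1)$. Also $\|\Sigma_1^{1/2}\mathbf d\|\to1$ in probability.

Apply Lemma A.5 conditionally, with $\mathbf u=\Sigma_1^{1/2}\mathbf d/\|\Sigma_1^{1/2}\mathbf d\|$. The mixture is then within $o(1)$ in total variation of the following law $\mathbb Q_\theta$: we have $\mathbf X\sim\mathcal N_\theta$ and, given $\mathbf X$, the rows of $\mathbf Z$ are i.i.d. $\mathcal N(0,I+\tau\mathbf u\mathbf u^\top)$.

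*Step 3: the limit experiment.* Pass to a subsequence along which $t$ and $J$ converge, and use the same letters for the limits. Let $S=I+kLL^\top$, so that $\|S-I\|\to0$. Under $\mathbb Q_\theta$, $\tilde{\mathbf X}=S^{-1/2}\mathbf X\sim\mathcal N(\theta\mathbf m_1,I+\theta D)$, where
$$\mathbf m_1=-\sqrt nS^{-1/2}LQ\delta,\qquad D=-\sqrt nS^{-1/2}LQL^\top S^{-1/2}.$$
Here $\|D\|\to0$, and by (2.1), $\|\mathbf m_1\|^2+\frac12\operatorname{tr}D^2+t^2/2\to J$. Under $\mathbb Q_0$, the vector $\mathbf Z\mathbf u$ is standard normal and independent of $\mathbf X$. Expanding the normal log-likelihoods gives
$$\log\frac{d\mathbb Q_\theta}{d\mathbb Q_0}=\theta\Lambda_n-\frac{\theta^2J}2+o_p(1),$$
$$\Lambda_n=\mathbf m_1^\top\tilde{\mathbf X}+\frac{\tilde{\mathbf X}^\top D\tilde{\mathbf X}-\operatorname{tr}D}2+\frac{t(\|\mathbf Z\mathbf u\|^2-n)}{2\sqrt n}\rightsquigarrow\mathcal N(0,J).$$

Suppose that $n\sup_{\Theta(r)}\mathrm E^\circ(\check e-e^\circ)^2\le\varrho$ along the subsequence, and put $\Xi_n=\sqrt n(\check e-e_*)$. By (A.10) and Step 2, for all $\theta\ge0$ and $K_0>0$,
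$$\limsup\mathrm E_{\mathbb Q_\theta}\min\big[K_0,\{\Xi_n-\phi(t)J\theta\}^2\big]\le\varrho.$$
In particular, $(\Xi_n,\Lambda_n)$ converges in law under $\mathbb Q_0$ along a further subsequence. By Le Cam's third lemma, $\Xi_n$ converges in law under every $\mathbb Q_\theta$. By the asymptotic representation theorem [15, Chapters 7 and 9], the limits are the laws of one randomized statistic based on an $\mathcal N(\theta,1/J)$ observation.

Letting $K_0\to\infty$, we see that this statistic estimates $\phi(t)J\theta$ with MSE at most $\varrho$ for all $\theta\ge0$. The minimax MSE for a normal mean on a half-line equals the variance. Hence $\varrho\ge\{\phi(t)J\}^2/J=\lim nV$. □
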